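# The Computational Price of Restitution in Quorum-based Proof-of-Stake Blockchains with Stateless Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

CoBRA confirms payments before the worst-case network delay $\Delta^*$ has passed, and aims to repay every client from slashed stake when up to $2f$ of $3f+1$ validators fork the ledger. To do so, it caps the recently confirmed volume. We ask how far any protocol with this guarantee can relax the cap, for account-based payments and clients that accept a payment on its certificate alone.

The obstacle is computational. With a bare quorum of $2f+1$ fast validators, the stake needed to confirm a batch early is determined by a directed cut of its payment graph, discounted by account balances. This quantity can encode the independence number of a graph. For $f\ge2$, and unless NP ⊆ BPP, every polynomial-time protocol therefore needs $N^{1-\varepsilon}$ times the optimal stake on some batches with $N$ accounts.

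A little slack removes most of this cost. On top of any consensus protocol that is fast relative to $\Delta^*$, we give a polynomial-time finalization rule. With one additional fast validator, it confirms everything that any protocol can confirm early with a bare quorum. Measured against the stake needed for $1+p$ times as many extra branches, it loses a factor $O(1/(p\log(1/p)))$. At the bare quorum and for small $p$, this is optimal up to a constant factor, assuming also the Unique Games Conjecture.

| Work | Quantity charged to the stake | Reimbursement | Lower bound |
|---|---|---|---|
| CoBRA [1] | Gross volume | Yes (but see Theorem 3.3) | Some cap is needed in the worst case |
| VIPER [2] | Net positions | Left open | Among rules that cap net positions |
| This paper | Directed cut minus balances | Yes | For every protocol and every batch, and a computational bound |

*Table 1: Early confirmation backed by stake. Our lower bounds assume stateless clients.*

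## 1 Introduction

Quorum-based State Machine Replication (SMR) keeps a ledger consistent while fewer than a third of the validators misbehave. A larger coalition can certify several branches and spend the same coins on each. Proof-of-Stake systems respond by confiscating the coalition's deposits, which can then compensate its victims.

Deposits are finite, so compensation restricts what may be confirmed while a fork could still be hidden. Validators must estimate the possible damage and wait whenever the estimate exceeds the stake. An overestimate costs either latency or locked capital.

This leads to our question: how much stake does a given batch of payments require, and how close to that amount can an efficient protocol come?

### 1.1 Related Work

**Gross volume.** ZLB [3] merges conflicting branches and pays for double spends out of deposits. STAKESURE [4] sells slashed stake as insurance. CoBRA [1] caps the volume per $\Delta^*$ window at one deposit $D$. It raises the cap to $fD/(f-i)$ when there are $i>f/4$ surplus signatures, and removes it when $i>(f+1)/2$. Its impossibility result shows that some batches must wait, without saying which.

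**Net positions.** VIPER [2], the strongest refinement of CoBRA that we know, replaces gross volume by the sum of the clients' positive net spending. It computes this sum efficiently, and proves that its rule is optimal among rules that cap it. Its goal is deterrence under a fair-settlement assumption, and it leaves reimbursement open.

### 1.2 Our Contributions

We keep CoBRA's parameters: $n=3f+1$ validators, up to $2f$ of them corrupt, and a delay bound $\Delta^*$. Clients decide from a certificate alone.

**Impossibility results.** These apply to arbitrary randomized protocols that can reimburse clients.

- We identify the *exposure* of a batch, which the corrupt stake must cover if the batch is confirmed early (Theorem 3.1). The bound is exact at the bare quorum, and with $i$ surplus validators whenever $i+1$ divides $f+1$.
- At the bare quorum, with $f\ge2$, polynomial-time protocols lose a factor $N^{1-\varepsilon}$ in stake unless NP ⊆ BPP. With small slack $p$ they lose $\Omega(1/(p\log(1/p)))$, assuming also the Unique Games Conjecture (Theorem 3.2).

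**Protocol transformation.** We add a finalization rule and a recovery procedure to a sufficiently fast SMR protocol.

- One polynomial-time rule loses a factor of at most $N$ without slack, and $O(1/(p\log(1/p)))$ with slack $p$ (Theorem 6.2).
- With $2i+1\le f$ surplus validators, this rule confirms every batch that any protocol, of any running time, confirms early with $i$ surplus validators (Corollary 6.3).

## 2 Preliminaries

### 2.1 Model and Assumptions

**Validators.** There is a fixed set of $n=3f+1$ validators, with $f\ge2$. Each has $D$ coins that stay locked throughout. We write $P=2fD$.

**Payments.** There are $N$ accounts with nonnegative initial balances. A payment names a payer, a different payee, a positive rational amount and a *tag*, such as an invoice number. It is signed by the payer. Payments with different tags are different debts, while a payment replayed on several branches is one debt. A *ledger* is a sequence of distinct payments that never makes a balance negative. Two ledgers *conflict* if neither is a prefix of the other.

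**Clients.** Clients are silent and *stateless*: a payee accepts a payment whenever it comes with a certificate that passes a fixed deterministic test. CoBRA's client rule has this form.

**Adversary and network.** The adversary corrupts up to $2f$ validators and any set of accounts. It delays each message by at most $\Delta^*$. A smaller bound $\Delta$ describes fast links. Signatures are ideal, and local computation takes no model time.

### 2.2 Definitions and Properties

**Definition 1 (Solvency).** Consider an execution with finitely many payments. The *claim* of an honest account is its initial balance, plus the payments it accepted, minus the payments it signed. The claim of an honest validator is $D$. The execution is *solvent* if the initial supply can be divided into nonnegative holdings that meet all claims. A protocol is solvent if, against every adversary, this happens with probability at least $3/4$.

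Solvency is necessary for reimbursing clients without minting coins or charging honest parties. It says nothing about how recovery works.

**Workloads and trials.** A *workload* $W$ consists of initial balances and a sequence of untagged transfers that never makes a balance negative. A *trial at level* $i\in\{0,\dots,f\}$ is an execution of the following kind.

- Everyone is honest, and $S$ is a set of $2f+1+i$ validators.
- At some time $T$, the transfers of $W$ receive independent random tags and are signed and handed to the members of $S$. There are no other payments.
- A message sent within $S$ at time $t$ arrives by $\max\{t,T\}+\Delta$. All delays are at most $\Delta^*$.

Tags are long enough that the probability of a collision in any execution below is at most $1/8$.

**Definition 2 (Confirmation).** A protocol *confirms $W$ at level $i$ within $\tau$* if, in every such trial, all members of $S$ hold certificates for all the payments by time $T+\tau$, with probability at least $1-1/(8n)$. Confirmation is *early* if $\tau<\Delta^*$.

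A protocol is *efficient* if its setup, its certificate test and its computation during the first $\Delta^*$ time of a trial take polynomial time in the size of the workload.

**Exposure.** Let $w_{ab}$ be the total that $a$ pays $b$ in $W$, let $o_a=\sum_bw_{ab}$, and let $\beta_a$ be the closing balance of $a$. For a set $U$ of accounts, put
$$\mathrm{out}(U)=\sum_{a\in U,\,b\notin U}w_{ab},\qquad \beta(U)=\sum_{a\in U}\beta_a .$$
Similarly, $\mathrm{in}(U)$ is the value entering $U$, and $\mathrm{init}(U)$ is its initial balance.

**Definition 3 (Exposure).** For $\rho\ge0$ and $0\le i\le f$, let
$$E_\rho(W)=\max_U\big[\rho\cdot\mathrm{out}(U)-\beta(U)\big],\qquad \rho_i=\frac{f-i}{i+1}.$$

Exposure is nonnegative and nondecreasing in $\rho$. A branch at level $i$ uses at least $i+1$ of the $f+1$ honest validators, so $\rho_i$ measures how many extra branches a coalition of $2f$ can build.

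**Definition 4 (Overhead).** A protocol has *overhead $\kappa$ with slack $p$ at level $i$* if, for some $\tau<\Delta^*$, it confirms at level $i$ within $\tau$ every workload with
$$\kappa\cdot E_{(1+p)\rho_i}(W)\le P .$$

Overhead measures wasted stake. Slack weakens the benchmark by making it face more branches, as it would with fewer signatures.

## 3 Impossibility Results

The proofs for this section are in Appendix B.

**Arbitrary protocols.** A coalition that owns the accounts $U$ can replay its incoming payments on every branch. It can then use them to make different purchases on each branch. Recovery can seize only its balances and its stake.

**Theorem 3.1.** *With stateless clients, if a solvent protocol confirms $W$ early at level $i$, then $E_{\lfloor\rho_i\rfloor}(W)\le P$.*

Theorem 6.2 gives the converse whenever $\rho_i$ is an integer, which includes $\rho_0=f$.

**Efficient protocols.** Suppose every account is just short of covering its own repeated spending. Corrupting an account then yields a small gain. Corrupting two accounts that trade with each other yields less, since payments between them cheat nobody. The best coalition is therefore an independent set.

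**Theorem 3.2.** *Fix $f$ and a level $i$ at which $\rho_i$ is an integer and at least 2, for example $i=0$. Assume stateless clients and NP ⊄ BPP. Every efficient solvent protocol satisfies the following at level $i$.*

1. *For every $\varepsilon>0$, it does not have overhead $N^{1-\varepsilon}$ with slack 0.*
2. *For every sufficiently small constant $p>0$, its overhead with slack $p$ is $\Omega(1/(p\ln^2(1/p)))$.*
3. *If the Unique Games Conjecture holds, then for every rational $0<p\le e^{-4}$ its overhead with slack $p$ is at least $1/(884\,p\ln(1/p))$.*

A proof of the conjecture was recently announced [16]. We keep it as an explicit hypothesis.

**Finality latency.** Our rule waits $2\Delta^*$ before treating a ledger as irreversible, and it has no counterpart to CoBRA's uncapped strongest chain. The next theorem explains both choices.

**Theorem 3.3.** *Assume stateless clients and $i+j\le f-1$. Suppose a solvent protocol confirms every workload at level $i$ within $\tau_1$. Let $W$ be a workload in which no account both pays and receives, confirmed at level $j$ within $\tau_2<\Delta^*$. If $\tau_1+\tau_2<2\Delta^*$, then the total value of $W$ is at most $P$.*

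This also bears on CoBRA as specified. Suppose its certificates collect the votes of all fast validators, and its consensus and finality votes add latency less than $\Delta^*/2$. For $f\ge4$, its $\Delta^*$-old rule confirms everything at level 0, and its strongest chain rule confirms everything at level $f-1$. The two latencies sum to less than $2\Delta^*$, so the combination is not solvent. The waiting time must be lengthened if both rules are used.

## 4 Finalization Rule

Let $\Pi$ be an efficient SMR protocol that tolerates $f$ faults in partial synchrony. We assume that in every trial all members of $S$ output a ledger containing the batch by time $T+\ell$, where $\ell+3\Delta<\Delta^*$.

An *estimator* is a function $\hat E_\rho(W)\ge E_\rho(W)$ that depends only on $\rho$, $w$ and $\beta$, and vanishes when there are no transfers.

### 4.1 Finality Gadget

Signed messages carry the ledger to which they refer. At each instant, a validator first processes its incoming messages. Until it halts, it acts as follows.

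1. **Endorse.** When $\Pi$ outputs a ledger that extends everything it has endorsed, it broadcasts endorsements of that ledger and its prefixes.
2. **Settle.** A ledger with $2f+1$ endorsements is *certified*. The validator forwards these endorsements on first seeing them, and regards the ledger as *settled* $2\Delta^*$ later. The empty ledger is always settled.
3. **Approve.** Suppose it holds $2f+1+i$ endorsements of $L$ for some $i\ge0$. Let $W$ be the part of $L$ after some settled prefix, with the balances after that prefix as initial balances. If $\hat E_{\rho_i}(W)\le P$, it broadcasts an approval of $L$.
4. **Acknowledge.** On holding $2f+1$ approvals of $L$, it finalizes $L$ and broadcasts an acknowledgment.
5. **Halt.** On seeing two conflicting certified ledgers, it forwards both, stops the steps above and starts recovery.

A client accepts a payment if it belongs to a ledger with $2f+1$ acknowledgments.

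### 4.2 Estimating Exposure

The *exact estimator* is $E_\rho$ itself. For efficiency we use two relaxations. The first is the linear program
$$\mathrm{LP}_\rho=\max_{x\in[0,1]^N}\ \rho\sum_{a,b}w_{ab}\min\{x_a,1-x_b\}-\sum_a\beta_ax_a .$$
The second is the semidefinite program
$$\mathrm{SDP}_\rho=\max\ \sum_a\Big[(\rho o_a-\beta_a)\mu_a-\rho\sum_bw_{ab}y_{ab}\Big].$$
It ranges over a unit vector $e_0$ and vectors $e_a$ with
$$\mu_a=\langle e_0,e_a\rangle=\|e_a\|^2,\qquad y_{ab}=\langle e_a,e_b\rangle\ge0 .$$

Both values are at least $E_\rho$: take $x$ to be the indicator of $U$, and $e_a=x_ae_0$. The semidefinite program is bounded and strictly feasible. A number between $\mathrm{SDP}_\rho$ and $\mathrm{SDP}_\rho+P/25$ can therefore be computed in polynomial time. The *efficient estimator* is the smaller of this number and $\mathrm{LP}_\rho$.

## 5 Recovery Mechanism

Recovery follows the outline of CoBRA and ZLB.

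**Set agreement.** Each validator broadcasts the endorsements and approvals that it held on halting, using the Dolev–Strong protocol [11]. That protocol tolerates $2f$ faults in $2f+1$ rounds. All honest validators output the same value, which is the sender's input if the sender is honest. Honest validators halt within $\Delta^*$ of one another, so local rounds of length $2\Delta^*$, with early messages buffered, simulate lock-step rounds.

**Execution and reimbursement.** Let $R$ be the set of ledgers that have $2f+1$ approvals in the outputs. Each payment that occurs in a ledger of $R$ is executed once, with overdrafts allowed. Negative balances are then raised to zero. We call the total cost of this step the *shortfall*. Every validator with conflicting endorsements in the outputs loses its stake. This stake pays the shortfall, and the remainder is burned.

**New genesis.** The resulting state is certified by proofs of guilt for $f+1$ validators and signatures from $f+1$ others. At most $f-1$ of the latter can be corrupt.

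## 6 Security Guarantees

The proofs for this section are in Appendix A.

**Theorem 6.1.** *For $\Pi$ as in Section 4 and any estimator, the following hold.*

1. *With at most $f$ corrupt validators, the protocol is safe and live in partial synchrony.*
2. *With at most $2f$ corrupt validators and delays at most $\Delta^*$, every execution is solvent. If conflicting ledgers obtain client certificates, all honest validators halt. Within $O(f\Delta^*)$ of the first halt they hold a common certified state that meets all claims, slashes at least $f+1$ validators and mints nothing.*
3. *Every workload with $\hat E_{\rho_i}(W)\le P$ is confirmed at level $i$ within $\ell+3\Delta$.*

**Theorem 6.2.** *At every level, the exact estimator gives overhead 1 with slack 0. The efficient estimator simultaneously gives the following overheads.*

| Slack | Overhead |
|---|---|
| $0$ | $N$ |
| $0<p<1$ | $\min\{\,1+1/p,\ 600/(p\ln(1/p))\,\}$ |
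| $1$ | $1$ |

**Corollary 6.3.** *Let $2i+1\le f$. If any solvent protocol for stateless clients confirms $W$ early at level $i$, then the efficient rule confirms $W$ early at level $2i+1$.*

## 7 Case Study

Three simple workloads show how exposure differs from earlier measures.

**Emptied accounts.** Suppose payers send their entire balances, of total value $V$, to accounts that pay nothing. Then $E_f=fV$, so a bare quorum can confirm the batch early exactly when $V\le2D$. CoBRA's cap $D$ is thus within a factor of two of optimal in the worst case.

**Partly spent accounts.** Suppose each account pays at most a fraction $(i+1)/(f+1)$ of its initial balance. Then $\beta_a\ge\rho_io_a$ for all $a$, so both estimators are zero at level $i$, whatever the volume. For large $f$ and 95% participation, the fraction is about 85%.

**Round trips.** Suppose two accounts pass a single coin back and forth $K$ times. No net position over any interval exceeds one coin. The account that ends without the coin has paid $K$, so $E_f\ge fK$. A cap on net positions therefore does not ensure restitution to stateless clients.

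This does not contradict VIPER. Its accounting charges the coalition for a separate off-chain delivery on each discarded branch containing an honest payment. In our attack that payment is only replayed.

## 8 Limitations and Extensions

**Stateful clients.** In the attack behind Theorems 3.1 and 3.2, one payee accepts payments on several branches. This models a light client, or a merchant with independent points of sale. We prove no lower bound for clients that check all their certificates against a single chain.

**Remaining gaps.** When $\rho_i$ is not an integer, our necessary and sufficient conditions differ by the rounding of $\rho_i$. The hardness results concern worst-case workloads. We have not optimized the constants, and for moderate $p$ the bound $1+1/p$ is the useful one.

**Incentives.** With threshold $fD$ in place of $P$, Lemma 2 bounds the shortfall by $(x-f)D$, where $x$ validators are provably guilty. If at most $f$ of them are Byzantine, the rational ones forfeit at least this much. We do not analyze rewards, censorship, membership changes or the period after recovery.

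## 9 Related Work

**Distributed techniques.** Our attacks use the partition argument of [8]. The staggered start in Theorem 3.3 adapts the latency bound of Shrestha et al. [9]. Permanent endorsements come from [10], and the $2\Delta^*$ settlement time from [5]. The number of times a coin can be spent is studied in [3, 7]. Using an unspent balance to tolerate concurrent payments appears in [6], and maximizing over colluding clients appears in [2].

**Approximation techniques.** The linear program extends Trevisan's relaxation for directed cut [17]. Losing a factor of two on a cut and nothing on a linear term is known from Qi [18]. Lemma 4 builds on Gaussian rounding for independent sets [19, 20]. The Gaussian estimate in Appendix B is a weak form of Borell's reverse inequality [21]. The graph hardness results are imported from [12–15]. Minimizing collateral is known to be NP-hard in the different setting of investment networks [22].

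## Appendix A: Analysis

### A.1 Lemmas for Safety and Recovery

In this subsection at most $2f$ validators are corrupt, and delays are at most $\Delta^*$.

**Lemma 1.** *If an honest validator settles $K$, then no honest validator ever approves a ledger that conflicts with $K$.*

*Proof.* Let $v$ first see $K$ certified at time $t$, and suppose $v'$ approves a conflicting ledger $L$ at time $t'$. Validator $v'$ sees $K$ certified by time $t+\Delta^*$. It has not halted at $t'$, so $t'<t+\Delta^*$. By $t'$ it has forwarded the endorsements of $L$. Hence $v$ halts before $t+2\Delta^*$ and never settles $K$. ∎

**Lemma 2.** *Take finitely many ledgers, each approved by an honest validator, and let $L_1,\dots,L_m$ be the maximal ones. Let $Q_j$ be the set of endorsers used in an honest approval of $L_j$. Let $x$ be the number of validators that lie in at least two of the $Q_j$. Executing all the payments once gives a shortfall $Z$ with $Z=0$ if $m=1$, and otherwise*
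$$Z\le P\,\frac{x-f}{f}\le xD .$$
*The first inequality holds for any approval threshold $P>0$.*

*Proof.* A single ledger has no overdraft, so assume $m\ge2$.

*Counting endorsers.* The $L_j$ conflict pairwise, so the $x$ validators are corrupt and $y:=2f-x\ge0$. Put $h=f+1$ and $|Q_j|=2f+s_j$, where $s_j\ge1$. Removing the $x$ validators makes the $Q_j$ disjoint. Thus $\sum_j(|Q_j|-x)\le n-x$, that is,
$$\sum_js_j\le h-(m-1)y. \tag{1}$$
In particular $y\le h-2$, so $h+y\le2f$.

*Counting coins.* Let $C$ be the longest common prefix of the $L_j$, and let $K$ be the settled prefix used to approve $L_j$. By Lemma 1, $K$ conflicts with no $L_k$. By maximality, no $L_k$ is a proper prefix of $K$. Hence $K$ is a prefix of $C$.

Let $U$ be the set of overdrawn accounts, and let $c$ be its total balance after $C$. Let $\mathrm{out}_j$ and $\mathrm{in}_j$ be the values leaving and entering $U$ in the part of $L_j$ after $C$. Put $M=c+\max_j\mathrm{in}_j$. The union of these parts removes at most $\sum_j\mathrm{out}_j$ from $U$, and adds at least $\max_j\mathrm{in}_j$. Therefore
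$$Z\le\sum_j\mathrm{out}_j-M. \tag{2}$$

The closing balance of $U$ in $L_j$ lies between $0$ and $M-\mathrm{out}_j$. So $\mathrm{out}_j\le M$, and (2) gives $Z\le(m-1)M$.

The approval of $L_j$ used $\rho=h/s_j-1$ and a workload containing everything after $C$. Applying its test to $U$ gives
$$(h/s_j-1)\,\mathrm{out}_j-(M-\mathrm{out}_j)\le P,$$
so $\mathrm{out}_j\le s_j(P+M)/h$. By (1) and (2),
$$Z\le P-\frac yh(m-1)(P+M)\le P-\frac yh(P+Z).$$
Rearranging, and using $h+y\le2f$, we get
$$Z\le P\Big(1-\frac{2y}{h+y}\Big)\le P\Big(1-\frac yf\Big)=P\,\frac{x-f}f .$$
For $P=2fD$ this equals $2(x-f)D$, which is at most $xD$ because $x\le2f$. ∎

### A.2 Lemmas for the Estimators

**Lemma 3.** *For every $p>0$,*
$$\mathrm{LP}_\rho\le\min\big\{N E_\rho,\ (1+1/p)E_{(1+p)\rho},\ E_{2\rho}\big\}.$$

*Proof.* Let $\sigma=\sum_a\max\{0,\rho o_a-\beta_a\}$. Since $\min\{x_a,1-x_b\}\le x_a$, we have $\mathrm{LP}_\rho\le\sigma$. Singleton sets show that $\sigma\le NE_\rho$.

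Next, put each account with $\rho o_a>\beta_a$ in $U$ independently with probability $p/(1+p)$. Given that a payer is in $U$, each of its payees is outside $U$ with probability at least $1/(1+p)$. The expectation of $(1+p)\rho\,\mathrm{out}(U)-\beta(U)$ is therefore at least $p\sigma/(1+p)$. This gives the second bound.

For the third, let $x$ be optimal and draw $\theta$ uniformly from $(0,1/2)$. Define $\psi(t)$ to be $0$ if $t\le\theta$, to be $1$ if $t\ge1-\theta$, and to be $1/2$ otherwise. Then $\psi$ is monotone, $\psi(1-t)=1-\psi(t)$, and $\mathbb E\,\psi(t)=t$.

Given $\theta$, put each $a$ in $U$ independently with probability $\psi(x_a)$. As $\psi$ takes values in $\{0,\frac12,1\}$,
$$\psi(x_a)\,\psi(1-x_b)\ge\tfrac12\,\psi(\min\{x_a,1-x_b\}).$$
Taking expectations gives $\mathbb E[2\rho\,\mathrm{out}(U)-\beta(U)]\ge\mathrm{LP}_\rho$. ∎

**Lemma 4.** *For $0<p<1$ and $\Lambda=\ln(1/p)$,*
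$$\mathrm{SDP}_\rho\le\frac{576}{p\Lambda}\,E_{(1+p)\rho}.$$

*Proof.* Replacing $w$ by $\rho w$, we may assume $\rho=1$. Take an optimal solution and put $c_a=o_a-\beta_a$. Note that $0\le\mu_a\le1$. Keep only the accounts whose term in the objective is positive. They satisfy
$$0\le\sum_bw_{ab}y_{ab}<c_a\mu_a. \tag{3}$$
Call such an account *light* if $\mu_a<1/\Lambda$, and *heavy* otherwise. One of the two classes, say $F$, has $\sum_{a\in F}c_a\mu_a\ge\mathrm{SDP}_1/2$.

We will construct a random set $U\subseteq F$ such that, for all distinct $a,b\in F$,
$$\Pr[a\in U]\ge\frac{p\Lambda\mu_a}{144},\qquad \Pr[b\in U\mid a\in U]\le\frac14\Big(p+\frac{y_{ab}}{\mu_a}\Big). \tag{4}$$

To see that this suffices, write
$$(1+p)\,\mathrm{out}(U)-\beta(U)=\sum_{a\in U}\Big[c_a+po_a-(1+p)\sum_{b\in U}w_{ab}\Big].$$
Condition on $a\in U$. By (3), (4) and $1+p\le2$, the subtracted term has expectation at most $(c_a+po_a)/2$. The whole expression thus has expectation at least
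$$\sum_{a\in F}\Pr[a\in U]\,\frac{c_a}2\ge\frac{p\Lambda}{576}\,\mathrm{SDP}_1 .$$

*Light class.* Include each account independently with probability $p/4$. Both parts of (4) hold.

*Heavy class.* Put $z_a=(e_a-\mu_ae_0)/\sqrt{\mu_a}$. Then
$$\|z_a\|^2=1-\mu_a\le1,\qquad \langle z_a,z_b\rangle=\frac{y_{ab}-\mu_a\mu_b}{\sqrt{\mu_a\mu_b}} .$$
Draw a centered Gaussian vector $g$ with covariance $(\Lambda/2)I$, and define
$$\pi_a=\frac{p\Lambda\mu_a}{72},\qquad Y_a=\pi_a\exp\big(\langle g,z_a\rangle-\Lambda\|z_a\|^2/4\big).$$
Given $g$, include each $a$ independently with probability $\min\{1,Y_a\}$.

The Gaussian moment formula gives $\mathbb EY_a=\pi_a$ and, also for $a=b$,
$$\mathbb E[Y_aY_b]=\pi_a\pi_b\,e^{\Lambda\langle z_a,z_b\rangle/2}\le\pi_a\pi_b/\sqrt p .$$
Since $\sqrt p\,\Lambda\le2/e<1$, we have $\pi_a/\sqrt p\le\mu_a/72$. The inequality $\min\{1,Y\}\ge Y-Y^2$ then gives $\Pr[a\in U]\ge\pi_a/2$, which is the first part of (4). It follows that
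$$\Pr[b\in U\mid a\in U]\le2\pi_b\,e^{\Lambda\langle z_a,z_b\rangle/2}.$$

If $y_{ab}>\mu_a\mu_b/2$, this is at most $\mu_b/36\le y_{ab}/(4\mu_a)$.

Otherwise $\langle z_a,z_b\rangle\le-\sqrt{\mu_a\mu_b}/2$. Put $s=\sqrt{\Lambda\mu_b}$. As $\Lambda\mu_a\ge1$, the bound is at most $(p/36)\,s^2e^{-s/4}$. This is at most $p/4$, because $s^2e^{-s/4}\le64/e^2<9$. ∎

### A.3 Final Theorems

**Proof of Theorem 6.1.** *Part 1.* Every certified ledger has an honest endorser, so it is a prefix of an honest output of $\Pi$. Hence certified ledgers never conflict, and nobody halts. A ledger that all honest validators output is eventually certified and settled at each of them. Its suffix after a settled prefix is then empty, so it is approved and acknowledged.

*Part 2.* Every accepted payment lies in a ledger that an honest validator acknowledged. That validator held $2f+1$ approvals, at least one of them honest. The honest approver forwarded the ledger's endorsements. Conflicting client certificates therefore make every honest validator halt.

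If nobody halts, all accepted payments lie in one ledger, and its closing balances meet all claims.

Otherwise, all honest validators compute the same set $R$. It contains every ledger with a client certificate, because the honest acknowledger broadcast its approvals. Each honest account is thus credited with everything it accepted, and is charged only for payments it signed, once each.

Every ledger in $R$ has an honest approver, who broadcast the endorsements it used. So the $x$ validators of Lemma 2 are slashed, and their stake covers the shortfall. The two ledgers that caused the halt share at least $f+1$ endorsers, who are also slashed. Honest validators never endorse conflicting ledgers, so they keep their stake and can supply the $f+1$ genesis signatures. The procedure takes $O(f)$ rounds of length $2\Delta^*$.

*Part 3.* By time $T+\ell$, the members of $S$ endorse the same ledger, which consists of the batch. Endorsements, approvals and acknowledgments each take at most $\Delta$ to arrive. The approval test passes with the empty settled prefix. ∎

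**Proof of Theorem 6.2.** By Theorem 6.1(3), it suffices to show $\hat E_{\rho_i}\le P$ for the workloads in Definition 4. This is immediate for the exact estimator. Lemma 3 gives the overheads $N$, $1+1/p$ and $1$. For overhead $600/(p\Lambda)$, Lemma 4 gives $\mathrm{SDP}_{\rho_i}\le24P/25$, so the computed value is at most $P$. ∎

**Proof of Corollary 6.3.** We have $2\rho_{2i+1}=\rho_i-1\le\lfloor\rho_i\rfloor$. Theorem 3.1 therefore gives $E_{2\rho_{2i+1}}(W)\le P$. Now apply Theorem 6.2 with slack 1. ∎

## Appendix B: Impossibility Results

### B.1 Proof of Theorem 3.1

Let $m=\lfloor\rho_i\rfloor+1=\lfloor(f+1)/(i+1)\rfloor$. Fix disjoint sets of validators $B,H_1,\dots,H_m$ with $|B|=2f$ and $|H_j|=i+1$. Let $\mathcal T_j$ be the trial with $S=B\cup H_j$ and $T=0$, in which messages within $S$ take exactly $\Delta$ and all others take exactly $\Delta^*$. The theorem follows from the next lemma.

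**Lemma 5.** *Let the protocol be solvent, and let $\tau<\Delta^*$. If $E_{m-1}(W)>P$, then some $\mathcal T_j$ fails to produce the required certificates by time $\tau$ with probability at least $1/(2n)$.*

*Proof.* Suppose not, and let $U$ attain $E_{m-1}(W)$. The adversary corrupts $B$ and $U$.

Honest payers sign their transfers once, with random tags. Corrupt payers sign $m$ versions of each of their transfers, with independent random tags. Batch $j$ consists of the honest payments and the $j$th versions. Each batch, taken alone, is distributed as in a trial.

The adversary runs $m$ honest copies of $B$. Batch $j$ is handed to $H_j$ and to copy $j$, and these exchange messages with delay $\Delta$. Copy $j$ communicates with nobody else. All other messages between honest validators take $\Delta^*$. Until time $\tau$, the joint view of $H_j$ and copy $j$ is distributed as in $\mathcal T_j$, since in both executions they hear nothing from outside.

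By a union bound, with probability more than $1-m/(2n)-1/8>1/4$, all copies obtain their certificates and all tags are distinct. The adversary then shows the certificates to the payees, who accept.

Payments between honest accounts cancel in the sum of the claims. The claims of honest accounts therefore total
$$\mathrm{init}(U^c)+m\cdot\mathrm{out}(U)-\mathrm{in}(U).$$
Honest validators claim $(f+1)D$, and the supply is $\mathrm{init}(U^c)+\mathrm{init}(U)+nD$. Since $\beta(U)=\mathrm{init}(U)+\mathrm{in}(U)-\mathrm{out}(U)$, the claims exceed the supply by
$$(m-1)\,\mathrm{out}(U)-\beta(U)-P>0 .$$
This contradicts solvency. ∎

### B.2 Proof of Theorem 3.2

Write $\rho=\rho_i=m-1$. The trials $\mathcal T_j$ do not depend on the coalition $U$, so an algorithm can run them without knowing it.

**Lemma 6.** *Suppose an efficient solvent protocol has overhead $\kappa$ with slack $p$ at level $i$. Then there is a randomized polynomial-time test that takes $W$ and a rational $\theta>0$. With exponentially small error, it answers "low" if $\kappa E_{(1+p)\rho}(W)\le\theta$, and "high" if $E_\rho(W)>\theta$.*

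*Proof.* Multiply all amounts and balances by $P/\theta$, and simulate each $\mathcal T_j$ polynomially many times. Answer "low" if every empirical failure rate is below $1/(4n)$, and "high" otherwise. In the first case, every failure probability is at most $1/(8n)$. In the second, one of them is at least $1/(2n)$ by Lemma 5. A Chernoff bound completes the proof. ∎

**Parts 1 and 2.** Let $\alpha$ denote the independence number. We use two known results, each of which holds unless NP ⊆ BPP.

- For every $\varepsilon>0$, no randomized polynomial-time algorithm approximates $\alpha$ within $N^{1-\varepsilon}$ on graphs with $N$ vertices [12].
- There is a $c>0$ such that, for every large constant $d$, no such algorithm approximates $\alpha$ within $cd/\ln^2d$ on graphs of maximum degree $d$ [13].

Take a graph without isolated vertices, since those can be counted separately. Create an account for each vertex, and send one coin in each direction along each edge. Give account $a$ the initial balance $\rho(\deg a-\frac12)$. This is at least $\deg a$ because $\rho\ge2$, so the transfers are valid in any order. Closing and initial balances agree.

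If $U$ spans $e(U)$ edges, then $\mathrm{out}(U)=\sum_{a\in U}\deg a-2e(U)$, so
$$\rho\,\mathrm{out}(U)-\beta(U)=\rho\big(|U|/2-2e(U)\big).$$
Deleting one endpoint of each spanned edge shows that $|U|-e(U)\le\alpha$. Hence $E_\rho=\rho\alpha/2$.

If $p\deg a\le\frac12$ for all $a$, which includes the case $p=0$, the same calculation gives
$$(1+p)\rho\,\mathrm{out}(U)-\beta(U)\le\rho\big(|U|-2e(U)\big)\le\rho\alpha .$$

Run the test with $\theta=\rho k/2$ for $k=1,\dots,N$. Output the least $k$ that receives the answer "low", or $N$ if there is none. With high probability the output lies between $\alpha$ and $\lceil2\kappa\alpha\rceil$.

Part 1 now follows from the first cited result, applied with $\varepsilon/2$. Part 2 follows from the second, with $d=\lfloor1/(2p)\rfloor$.

**Part 3.** Let $\omega$ be a symmetric probability distribution on ordered pairs of vertices. Write $\omega(U)$ for its marginal on $U$, and $\omega(U,U)$ for the mass of $U\times U$. For $0<q<\frac12$, let $\Gamma(r)$ be the probability that two standard Gaussians with correlation $-q/(1-q)$ both fall below their $r$-quantile.

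We use the result of Austrin, Khot and Safra [14], in the form given in [15, Theorem 3.1]. Under the Unique Games Conjecture, for every rational $q\in(0,\frac12)$ and every $\eta>0$, it is NP-hard to distinguish the following cases.

- **Yes:** some $U$ has $\omega(U)=q$ and $\omega(U,U)\le\eta$.
- **No:** every $U$ has $\omega(U,U)\ge\Gamma(\omega(U))-\eta$.

Let $\Lambda=\ln(1/p)\ge4$. Choose a rational $q\in[1/(2\Lambda),1/\Lambda]$, and set $\eta=p^2$. For $a\ne b$, let $a$ pay $b$ the amount $\omega(a,b)$, omitting zero amounts. Give $a$ the initial balance $(1-p)\rho\,\omega(\{a\})$, which covers all its payments. By symmetry, this is also its closing balance. Moreover, $\mathrm{out}(U)=\omega(U)-\omega(U,U)$.

In the Yes case, since $p\Lambda\le1/4$,
$$E_\rho\ge\rho(pq-p^2)\ge\frac{\rho p}{4\Lambda}. \tag{5}$$

For the No case, we first bound $\Gamma$. Put $\gamma=q/(1-q)$ and $s=\gamma/(1-\gamma)=q/(1-2q)\le2/\Lambda$. Let $\phi$ be the standard Gaussian density. As $2xy\le x^2+y^2$, the joint density satisfies
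$$\frac1{2\pi\sqrt{1-\gamma^2}}\exp\Big(-\frac{x^2+y^2+2\gamma xy}{2(1-\gamma^2)}\Big)\ge\phi(x)\,\phi(y)\,e^{-s(x^2+y^2)/2}.$$
The set $\{x^2>2\ln(4/r)\}$ has Gaussian measure at most $r/2$. Outside it, $e^{-sx^2/2}\ge(r/4)^s$. So for $r\ge4p$,
$$\Gamma(r)\ge\frac{r^2}4\Big(\frac r4\Big)^{2s}\ge\frac{r^2}4\,p^{4/\Lambda}=\frac{r^2}{4e^4}\ge\frac{r^2}{220}.$$

Now take any $U$, and put $r=\omega(U)$. In the No case,
$$(1+p)\rho\,\mathrm{out}(U)-\beta(U)=\rho\big(2pr-(1+p)\,\omega(U,U)\big)\le\rho\big(2pr-\Gamma(r)+p^2\big).$$
For $r<4p$, this is at most $9\rho p^2$. For $r\ge4p$, we use $2pr-r^2/220\le220p^2$. Thus
$$E_{(1+p)\rho}\le221\rho p^2. \tag{6}$$

If $\kappa<1/(884p\Lambda)$, choose a rational $\theta$ strictly between $221\kappa\rho p^2$ and $\rho p/(4\Lambda)$. By (5) and (6), the test of Lemma 6 distinguishes the two cases, so NP ⊆ BPP. ∎

### B.3 Proof of Theorem 3.3

Let $U$ be the set of payers in $W$, and let $V$ be its total value. Let $W'$ have the same initial balances, with each member of $U$ sending its entire balance to a payee of $W$.

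Choose disjoint sets $B,H_1,H_2$ of sizes $2f$, $i+1$ and $j+1$. By the assumptions on $\tau_1$ and $\tau_2$, there is a time $T$ with
$$\max\{0,\tau_1-\Delta^*\}<T<\Delta^*-\tau_2 .$$

The adversary corrupts $B$ and $U$, and runs two honest copies of $B$.

- The first copy and $H_1$ receive $W'$ at time 0, and exchange messages with delay $\Delta$.
- The second copy and $H_2$ receive $W$ at time $T$. A message sent among them at time $t$ arrives at $\max\{T,t+\Delta\}$.
- Every other message from an honest validator, whether to an honest validator or to a copy, takes $\Delta^*$. The copies send nothing outside their own groups.

All tags are independent and random.

The second group hears nothing from outside by time $T+\tau_2<\Delta^*$. Its view until then is that of a trial of $W$ at level $j$.

For the first group, consider the trial of $W'$ that starts at time 0, with delay $\Delta$ within $B\cup H_1$ and $\Delta^*$ elsewhere. In both that trial and the attack, validators outside $B\cup H_1$ receive nothing before $T$. They therefore send identically distributed messages before $T$. Their later messages arrive no earlier than $T+\Delta^*>\tau_1$. So the view of the first group until $\tau_1$ is that of the trial.

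With probability at least $1-1/(4n)-1/8>1/4$, both batches are certified and all tags are distinct. The payees accept both. Honest accounts then claim $\mathrm{init}(U^c)+\mathrm{init}(U)+V$, and honest validators claim $(f+1)D$. Solvency requires $V\le2fD=P$. ∎
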